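\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\calR}{\mathcal{R}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left\{#1\right\}}
\newcommand{\pth}[1]{\left(#1\right)}
\newcommand{\indc}[1]{\mathbf{1}_{\{#1\}}}

\title{Spike-Based Winner-Take-All Computation:\\ A Short Proof of Order-Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $k$--Winner-Take-All (WTA) circuit receives $n$ random spike trains and has to find the $k$ with the highest rates. Su, Chang, and Lynch proved that, for Bernoulli inputs, a threshold circuit with lateral inhibition does this with error probability at most $\delta$ in time
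\[
O\pth{T_{\calR}\log\frac{3k(n-k)}{\delta}},
\]
where $T_{\calR}$ measures how hard the possible rates are to tell apart. They also gave a lower bound of the same order for fixed $\delta$.

We give a short, self-contained proof of their theorem, for the same circuit and with the same constants. The deadline is treated as one more losing neuron. A single application of Markov's inequality then shows that the circuit is both correct and on time, and a single induction determines its output. We also derive the lower bound from one application of Jensen's inequality, in a stronger form that shows the circuit to be order-optimal uniformly over $0<\delta\le 1/4$.
\end{abstract}

\section{Introduction}

A neuron responds differently to each presentation of the same stimulus, so a circuit that compares firing rates must collect evidence before it decides. Winner-Take-All (WTA) competition is a standard model of such a comparison. It has been studied as a computational primitive \cite{Maa00}, as a symmetry-breaking task for stochastic neurons \cite{LMP19}, and as a way of selecting among spike trains by counting spikes \cite{OL05}.

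Su, Chang, and Lynch \cite{SCL19} asked how long it takes to select the $k$ fastest of $n$ Bernoulli spike trains with accuracy $1-\delta$. Their main theorem states that a simple circuit finds the winners within
\[
O\pth{T_{\calR}\log\frac{3k(n-k)}{\delta}}
\]
time slots, and then holds its answer for a period of the same order. They complemented it with the lower bound $((1-\delta)\log(k(n-k)+1)-1)T_{\calR}$, which applies to every circuit.

In this paper, we give simpler proofs of both results. As in \cite{SCL19}, we view the circuit as a race in which each input tries to deliver a prescribed number of spikes. Our observation is that the deadline can be entered in the race as an extra loser: it satisfies the same generating-function bound as the finishing time of a real loser. Choosing a wrong neuron and answering too late thus become the same kind of event, and one estimate controls both. That estimate needs only the sum of a geometric series. No binomial tail bound, intermediate comparison time, or Taylor expansion of the Kullback--Leibler (KL) divergence is required.

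For the lower bound, we compare two rate assignments directly and obtain
\[
\pth{(1-\delta)\log\pth{\frac{k(n-k)}{\delta}+1}-1}T_{\calR}.
\]
The extra $1/\delta$ identifies the optimal scaling in $\delta$, a question raised in \cite[Section 6.3]{SCL19}.\footnote{Theorem numbers, section numbers, and comparisons of proofs refer to the April 2019 arXiv version of \cite{SCL19}.} Section~\ref{sec:discussion} compares the arguments and says which ingredients come from earlier work. Complete proofs are in the appendices.

\section{Computational Model}

We work in the spiking neuron network model of \cite{SCL19} and recall the parts that we need.

\subsection{Network Structure}
A WTA circuit is a weighted directed graph on input neurons $u_1,\dots,u_n$, output neurons $v_1,\dots,v_n$, and possibly some hidden neurons. No edge enters an input neuron.

\subsection{Network State}
Time consists of slots $t=1,2,\dots$. We write $S_t(\nu)=1$ if neuron $\nu$ spikes at time $t$, and $S_t(\nu)=0$ otherwise. The \emph{charge} $V_t(\nu)$ is the total weight of the edges into $\nu$ from neurons that spike at time $t$. All spiking states and charges are zero for $t\le 0$. A non-input neuron computes its state at time $t$, possibly at random, from its own states and charges in the \emph{window} $\{t-m,\dots,t-1\}$. The integer $m$ is the memory length.

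\section{Minimax Decision Accuracy}

\subsection{Random Inputs}
Fix constants $0<c<C<1$ and a finite set $\calR\subseteq[c,C]$ of at least two rates. Under a rate assignment $\bm p\in\calR^n$, the variables $S_t(u_i)$, $t\ge1$, $1\le i\le n$, are independent, and $\prob{S_t(u_i)=1}=p_i$. Let $1\le k\le n-1$. The assignment is \emph{admissible} if there is a set $\calW=\calW(\bm p)$ of $k$ indices such that $p_i>p_j$ whenever $i\in\calW$ and $j\notin\calW$. The indices in $\calW$ are the \emph{winners}, and the others are the \emph{losers}. Throughout,
\[
K:=k(n-k).
\]

\subsection{Performance Metric}
A circuit with decision time $T$ produces a guess for $\calW(\bm p)$ from the first $T$ slots of its input and from internal randomness that is independent of the input and of $\bm p$. Its \emph{worst-case error} is the maximum, over admissible $\bm p$, of the probability that it fails to output $\calW(\bm p)$.

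We write $\log$ for the base-2 logarithm and $\ln$ for the natural one. Let $d(r\parallel r')=r\log\frac{r}{r'}+(1-r)\log\frac{1-r}{1-r'}$ be the KL divergence between Bernoulli distributions. The task complexity $T_{\calR}$ is defined by
\begin{equation}
\label{eq:TR}
\frac{1}{T_{\calR}}
:=\min_{\substack{r_1,r_2\in\calR\\ r_1>r_2}}\bigl(d(r_1\parallel r_2)+d(r_2\parallel r_1)\bigr)
=\min_{\substack{r_1,r_2\in\calR\\ r_1>r_2}}(r_1-r_2)\log\frac{r_1(1-r_2)}{r_2(1-r_1)}.
\end{equation}

\section{Lower Bound on Decision Time}

A reliable circuit gives some particular wrong answer with probability below $\delta/K$. After two rates are exchanged, it must give that same answer with probability above $1-\delta$. This takes time.

\begin{theorem}
\label{thm:lower}
Let $\delta\in(0,1)$ and $1\le k\le n-1$. Every WTA circuit, deterministic or randomized, with decision time
\[
T\le\pth{(1-\delta)\log\pth{\frac{K}{\delta}+1}-1}T_{\calR}
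\]
has worst-case error at least $\delta$.
\end{theorem}

Since $K/\delta>K$, this contains \cite[Theorem 4]{SCL19}. The proof is in Appendix~\ref{app:lower}.

\section{The Order-Optimal WTA Circuit}

\subsection{Circuit Design}
The circuit is Algorithm 1 of \cite{SCL19}, without modification.

\paragraph{Network structure.}
The circuit has only input and output neurons. Input $u_i$ excites $v_i$ with weight $1$, and any two outputs inhibit each other with weight $-1/k$. Hence
\begin{equation}
\label{eq:charge}
V_t(v_i)=S_t(u_i)-\frac1k\sum_{j\ne i}S_t(v_j).
\end{equation}

\paragraph{Activation function.}
Given a bias $b$, neuron $v_i$ spikes at time $t\ge1$ if and only if
\begin{equation}
\label{eq:rule}
(b-1)S_{t-1}(v_i)+\left[\sum_{s=t-m}^{t-1}\indc{V_s(v_i)>0}-m\sum_{s=t-m}^{t-1}\indc{V_s(v_i)\le-1}\right]_+\ge b,
\end{equation}
where $[x]_+=\max\{x,0\}$.

\paragraph{Memory and bias.}
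Both parameters are set in terms of
\begin{equation}
\label{eq:mstar}
m^*:=\frac{8C^2(1-c)}{c^2(1-C)}\;T_{\calR}\log\frac{3K}{\delta}.
\end{equation}
Neither $m^*$ nor $b$ is assumed to be an integer.

\subsection{Circuit Performance}

The main theorem is the following.

\begin{theorem}[{\cite[Theorem 10]{SCL19}}]
\label{thm:main}
Let $\delta\in(0,1]$, $1\le k\le n-1$, $m\ge m^*$, and $b=\max\{cm^*,2\}$. Under every admissible $\bm p$, the following statements hold together with probability at least $1-\delta$.
\begin{itemize}
\item[(1)] There is a first time $t_1$ at which $k$ output neurons spike together, and $t_1\le m^*$.
\item[(2)] The output neurons that spike at time $t_1$ are exactly those indexed by $\calW(\bm p)$.
\item[(3)] For at least $b$ consecutive slots starting at $t_1$, these neurons spike and all other output neurons are silent.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It bounds the failure probability by $8\delta^2/(9K)$, which is smaller than $\delta$.

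\begin{remark}[Order-optimality]
Let $\delta\le1/4$ and $x=\log(K/\delta)$, so that $x\ge2$. By Theorem~\ref{thm:lower}, a worst-case error below $\delta$ requires decision time more than $(\frac34x-1)T_{\calR}\ge\frac14xT_{\calR}$. The circuit attains such an error by time $m^*$, and $\log(3K/\delta)\le 2x$. The optimal decision time is therefore
\[
\Theta\pth{T_{\calR}\log\frac{k(n-k)}{\delta}},
\]
with constants that depend only on $c$ and $C$, however fast $\delta$ tends to zero.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison to previous proofs}

The only earlier proof of Theorem~\ref{thm:main} known to us is that of \cite[Appendix F]{SCL19}. We keep its hitting times, its union bound over pairs, and its use of $\ln(1+x)\le x$ to estimate $T_{\calR}$. That proof then separates lateness from a wrong finishing order, and splits the second event again at an intermediate time. This produces three binomial tails, each bounded by the KL form of the Chernoff bound. A monotonicity property of $t\mapsto t\,d(b/t\parallel p)$ is used to merge the tails, and a lemma proved by Taylor expansion relates the divergences at the midpoint of two rates to $T_{\calR}$. All of these steps are replaced here by the single estimate \eqref{eq:markov}, whose right-hand side is evaluated by the identity \eqref{eq:identity}. The rounding of $b$ and the one-slot delay of the outputs each cost a factor of at most 2 in that estimate. Further, \cite{SCL19} follows the dynamics in stages: up to the decision, until the memory fills, and afterwards. We use one formula for the set of spiking neurons that covers all three.

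The tools themselves are classical. Racing Bernoulli sequences to a fixed number of successes is known in statistics as selection by inverse sampling \cite{SW69}, and Oster and Liu \cite{OL05} studied WTA networks that decide after a fixed number of input spikes. Applying Markov's inequality to a generating function is the method behind the Chernoff bound \cite{Che52}; Janson \cite{Jan18} develops it for sums of geometric variables. We use no tail bound from these works.

For Theorem~\ref{thm:lower}, the rate assignments obtained by one exchange come from \cite{SCL19}, where they are combined with two information-theoretic lemmas and Fano's inequality. Exploiting the small error probability under a reference hypothesis is the idea behind Birg\'e's refinement of Fano's inequality \cite{Bir05}; see also \cite{GMS20}. Our use of Jensen's inequality is the usual proof of the Donsker--Varadhan inequality.

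\subsection{Limitations and extensions}

The lower bound concerns a fixed decision time, as in \cite{SCL19}. It says nothing about the expected time of a circuit that stops adaptively, and we have not optimized the dependence on $c$ and $C$. On the other hand, the proof of Theorem~\ref{thm:main} uses independence across neurons only for one winner and one loser at a time. It therefore allows correlations among the winners, or among the losers, provided that each train is a Bernoulli process and each winner--loser pair of trains is independent.

\appendix

\begin{center}
\Large\bf Appendices
\end{center}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

\begin{proof}
Suppose that a circuit with decision time $T$ has worst-case error below $\delta$. Let $r_1>r_2$ attain the minimum in \eqref{eq:TR}. Let $P$ be the joint law of the first $T$ input slots and the internal randomness when $u_1,\dots,u_k$ have rate $r_1$ and the other inputs have rate $r_2$.

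The $K$ sets $(\{1,\dots,k\}\setminus\{i\})\cup\{j\}$ with $i\le k<j$ are distinct wrong answers under $P$. So for some pair $(i,j)$, the event $A$ that the circuit outputs the corresponding set has $P(A)<\delta/K$. Let $Q$ be the law obtained by exchanging the rates of $u_i$ and $u_j$. That set is now the right answer, so $Q(A)>1-\delta$.

If $N_i$ and $N_j$ count the spikes of $u_i$ and $u_j$ in the first $T$ slots, the likelihood ratio is
\[
\Lambda:=\frac{dQ}{dP}=\pth{\frac{r_1(1-r_2)}{r_2(1-r_1)}}^{N_j-N_i}.
\]
As $\E_Q[N_j-N_i]=T(r_1-r_2)$, we have $\E_Q\log\Lambda=T/T_{\calR}$. Put $f=1+(K/\delta)\mathbf 1_A$, so that $\E_Pf<2$. By Jensen's inequality,
\[
(1-\delta)\log\pth{\frac K\delta+1}-\frac{T}{T_{\calR}}
\le\E_Q\log\frac f\Lambda\le\log\E_Q\frac f\Lambda=\log\E_Pf<1.
\]
Hence $T$ exceeds the bound in the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

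Let $B=\lceil b\rceil$, and let $\tau_i$ be the time of the $B$-th spike of $u_i$. Call the losers' times $\tau_j$, $j\notin\calW$, together with the deadline $m^*$, the \emph{rivals}. There are $n-k+1$ of them. Define the event
\[
\calE:=\{\tau_i+1\le\sigma\ \text{ for every winner $i$ and every rival $\sigma$}\}.
\]
The first lemma shows that $\calE$ is likely, and the second describes the circuit on $\calE$.

\begin{lemma}
\label{lm:race}
The event $\calE$ fails with probability at most $8\delta^2/(9K)$.
\end{lemma}

\begin{proof}
Let $p$ be the smallest rate of a winner and $q$ the largest rate of a loser. Put $\Delta=p-q$ and $L=\ln(3K/\delta)$, and note that $0<\Delta\le p(1-q)$. We have
\[
\ln\frac{p(1-q)}{q(1-p)}=\ln\pth{1+\frac{\Delta}{q(1-p)}}\le\frac{\Delta}{c(1-C)},
\]
so \eqref{eq:TR} and \eqref{eq:mstar} give
\begin{equation}
\label{eq:b}
cm^*\ge\frac{8C^2(1-c)}{\Delta^2}L\ge\frac{8p^2(1-q)}{\Delta^2}L.
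\end{equation}
The right-hand side is at least $8L>2$, and hence $b=cm^*$. Set
\[
h=\frac{\Delta}{2(1-q)},\qquad z=\frac1{1-h}=1+hz,\qquad
\alpha=\frac{p}{p-h},\qquad\beta=\frac{q}{q+hz}.
\]
Since $0<h\le p/2$, both $z$ and $\alpha$ lie in $(1,2]$, and $hz\le p$.

The time $\tau_i$ is a sum of $B$ independent geometric waiting times. Thus, for $0<x<1/(1-p_i)$,
\[
\E\,x^{\tau_i}=\Biggl(\sum_{s\ge1}p_i(1-p_i)^{s-1}x^s\Biggr)^{B}=\pth{\frac{p_i}{p_i-1+1/x}}^{B}.
\]
Taking $x=z$ for a winner $i$ and $x=1/z$ for a loser $j$ gives
\[
\E\,z^{\tau_i}=\pth{\frac{p_i}{p_i-h}}^{B}\le\alpha^{B}\le2\alpha^b,
\qquad
\E\,z^{-\tau_j}=\pth{\frac{p_j}{p_j+hz}}^{B}\le\beta^b.
\]
The deadline obeys the same bound as a loser: by Bernoulli's inequality $z^{1/q}\ge1+hz/q=1/\beta$, so $z^{-m^*}=z^{-b/c}\le z^{-b/q}\le\beta^b$. Every rival $\sigma$ is independent of every winner's time $\tau_i$. Markov's inequality therefore yields
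\begin{equation}
\label{eq:markov}
\prob{\tau_i+1>\sigma}\le z\cdot\E\,z^{\tau_i}\cdot\E\,z^{-\sigma}\le4(\alpha\beta)^b.
\end{equation}

To evaluate $\alpha\beta$, we expand its denominator, using $z(1-h)=1$ and $h(1-q)=\Delta/2$:
\begin{equation}
\label{eq:identity}
(p-h)(q+hz)=pq+hz\bigl(p-h-q(1-h)\bigr)=pq+\tfrac12hz\Delta.
\end{equation}
This is at most $pq+p\Delta=p^2$. Consequently, by \eqref{eq:b},
\[
1-\alpha\beta=\frac{\frac12hz\Delta}{pq+\frac12hz\Delta}\ge\frac{h\Delta}{2p^2}=\frac{\Delta^2}{4p^2(1-q)}\ge\frac{2L}{b}.
\]
So $(\alpha\beta)^b\le e^{-2L}=\delta^2/(9K^2)$. Summing \eqref{eq:markov} over the $k(n-k+1)\le2K$ pairs of a winner and a rival proves the lemma.
\end{proof}

\begin{lemma}
\label{lm:dynamics}
On $\calE$, for every $t\le m+B$, neuron $v_i$ spikes at time $t$ if and only if $i\in\calW$ and $\tau_i<t$.
\end{lemma}

\begin{proof}
The statement holds for $t\le0$. Let $1\le t\le m+B$, and assume it for all earlier times.

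Suppose first that $i\notin\calW$ or $\tau_i\ge t$. Then $v_i$ was silent at time $t-1$. Moreover, $V_s(v_i)\le0$ whenever $\tau_i\le s<t$: if such an $s$ exists, then $i$ is a loser, so on $\calE$ all $k$ winning outputs spiked at time $s$. A positive charge requires a spike of $u_i$, and there are only $B-1<b$ of those before $\tau_i$. Hence \eqref{eq:rule} fails.

Suppose now that $i\in\calW$ and $\tau_i<t$. At each time $s<t$, at most $k-1$ other outputs spiked, so $V_s(v_i)>S_s(u_i)-1$ by \eqref{eq:charge}. Thus the second sum in \eqref{eq:rule} vanishes, and the first counts the spikes of $u_i$ in the window. If $t=\tau_i+1$, then $t\le m^*\le m$, so the window contains all $B\ge b$ spikes so far. If $t>\tau_i+1$, then $v_i$ spiked at time $t-1$, so one input spike in the window suffices. The spike at $\tau_i$ is there, because $t-m\le B\le\tau_i<t$. In both cases \eqref{eq:rule} holds.
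\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemma~\ref{lm:race}, $\calE$ has probability at least $1-8\delta^2/(9K)>1-\delta$. On $\calE$, the time $t_1:=1+\max_{i\in\calW}\tau_i$ satisfies $t_1\le m^*\le m$. By Lemma~\ref{lm:dynamics}, fewer than $k$ outputs spike at each time before $t_1$, and exactly the outputs indexed by $\calW$ spike at each of the times $t_1,t_1+1,\dots,t_1+B$. This proves (1), (2), and (3).
\end{proof}

\end{document}
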